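# Straggler-Resilient Personalized Federated Learning When the Clock Reads the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Straggler-Resilient Personalized Federated Learning (SRPFL) saves time by holding a race: $N$ clients each draw a fresh batch, and the server keeps the first $n$ updates. Its analysis treats the winning batches as typical, which they need not be when running time depends on the batch. We ask when the race is nevertheless safe.

For linear representations with Gaussian features, one symmetry suffices. Suppose running times are invariant under rotations of the feature space, as iteration counts, losses and gradient norms are. Then SRPFL has no bias floor and keeps its logarithmic speedup, even if the dependence on the data is otherwise adversarial. This requires the batch size and the dimension to be at least of order $\log N$, and neither requirement can be dropped.

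Without the symmetry, we give an instance whose running times are still i.i.d. exponential, on which doubling gains at most a factor $1+o(1)$ and the best participation rule gains exactly $4+o(1)$. A private random rotation of each client's job restores the symmetry and the logarithmic speedup.

## 1 Introduction

Personalized federated learning must cope with clients that hold different data and compute at different speeds. Tziotis, Shen, Pedarsani, Hassani and Mokhtari [1] address both difficulties with SRPFL. It learns a common representation by the FedRep update [2], starting with a few fast clients and doubling their number in stages. The server does not need to know who is fast, since it can take the first replies [1, Remark 3.2]. For exponential running times, they obtain a speedup of order $\log N$ at no cost in accuracy.

A race selects batches as well as clients. A client that fits its head by gradient descent finishes early when its batch happens to be easy. The server then averages $n$ extreme batches out of $N$, and there is no evident reason for their errors to cancel. The analysis in [1] presumes that speed is independent of the fresh batch. We ask what remains of the speedup without this independence. Our contributions are as follows.

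1. **Coordinate-Free Clocks.** Suppose the arrival order depends on each batch only through inner products among its samples and the broadcast representation, together with its labels. We prove that SRPFL then contracts to an error of order $\sigma\sqrt{d/(mn)}$, up to conditioning and an additive logarithmic term in $d$. Here $m$ is the batch size, $d$ the dimension and $\sigma$ the noise level. The proof rests on an exact identity: such selection can rescale a client's expected gradient but cannot turn it.

2. **Exact Speedup for General Clocks.** Reordering the same exponential times reduces the best possible speedup from order $\log N$ to $4$. This value is attained by geometrically shrinking the number of clients left out. Doubling the number admitted gains nothing to first order.

3. **Blinding.** If each client privately rotates its job before running it, every clock becomes coordinate-free. The update that the client returns is unchanged.

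### 1.1 Related Work

**Shared representations and stragglers.** The closest work is [1], which combines FedRep [2] with the adaptive participation of [3]. Recent work gives sharp rates for shared subspaces [4], near-optimal first-order algorithms [5], and conditions under which waiting for the fastest workers is nearly time-optimal [6]. In these analyses, the samples that are used follow their nominal distribution. We know of no earlier guarantee of parametric accuracy for FedRep when the cohort is selected using the very batches that are averaged.

**Selection bias.** Bias from completion times is classical in parallel simulation [7]. Its client-level form has been measured in deployed federated systems [8] and treated by inverse probability weighting [9]. Cho, Wang and Joshi [10] analyze selection by largest loss for a single global model, and their bound has a non-vanishing bias term. In our model, selection by batch loss is a special case of Theorem 4.4, which has no such term and uses no weights.

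**Regression after selection.** With Gaussian features, selection on the response only rescales the regression vector [11]. Sliced inverse regression [12] uses the same principle, and [13] gives recent algorithms for unknown truncation of the response. Our clocks also see the entire Gram matrix of the features. Lemma A.2 extends the classical conditional-mean formula to this case by Stein's integration by parts [14], applied along rotations. We borrow the idea of blinding from defenses against timing attacks [15]. Proposition 4.8 adapts a standard two-point argument from robust statistics [16].

## 2 Problem Formulation and Setup

**Common Representation.** Let $B^*\in\mathbb R^{d\times k}$ have orthonormal columns, and let client $i\in[N]$ have head $w_i^*\in\mathbb R^k$. In each round the client draws a fresh batch
$$y_i=X_iB^*w_i^*+\sigma z_i,\qquad X_i\in\mathbb R^{m\times d},\quad \sigma>0.$$
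The error of an orthonormal $B\in\mathbb R^{d\times k}$ is the principal angle distance
$$\operatorname{dist}(B,B^*)=\|P_*B\|,\qquad P_*=I-B^*B^{*\top}.$$

**One Round.** The server broadcasts $B$. The *job* of client $i$ is the triple $(X_i,y_i,B)$, from which it computes
$$\hat w_i=\arg\min_w\|y_i-X_iBw\|,\qquad r_i=y_i-X_iB\hat w_i,\qquad G_i=\tfrac1mX_i^\top r_i\hat w_i^\top .$$
The *cohort* $S$ consists of the first $n$ clients to finish, with ties broken by index. The server forms
$$\bar B=B+\frac\eta n\sum_{i\in S}G_i \tag{1}$$
and orthonormalizes it by Gram–Schmidt to get $B^+$. The round takes wall clock time $\mathcal T_{(n)}+\mathcal C$, where $\mathcal T_{(n)}$ is the $n$-th smallest running time and $\mathcal C$ is a fixed communication cost.

**Clock Model.** The *Gram data* of a job are $\mathcal I_i=(X_iB,\ X_iX_i^\top,\ y_i)$.

**Definition 2.1.** A *clock* is a rule that assigns running times $\mathcal T_1,\dots,\mathcal T_N$ to the jobs of a round. It may be randomized, and it may depend on all $N$ jobs, the past and the ground truth.

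- It is *coordinate-free* if the conditional law of the times depends on the current batches only through $\mathcal I_1,\dots,\mathcal I_N$.
- It is *exponential* if, given the past, the times are i.i.d. exponential with mean one. They may still depend on the batches.

The Gram data determine the matrix $[X_i^\top\ B]$ up to an orthogonal factor on the left. So the functions of $\mathcal I_i$ are exactly the functions of the job that are invariant under $(X,y,B)\mapsto(XO^\top,y,OB)$ for every orthogonal $O$. Examples are the number of gradient steps needed to fit the head, the number of backtracking steps in a line search along $G_i$, the batch loss, and $\|G_i\|$.

## 3 SRPFL with Blinded Jobs

Algorithm 1 is SRPFL with one optional step. We assume that $N/n_0\ge2$ is a power of two and that $\operatorname{dist}(B_0,B^*)\le1/2$. The moment initialization of [1] waits for all clients, so the clock does not affect it and we do not revisit it.

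> **Algorithm 1.** Input: $B_0$, $n_0$, step size $\eta$, stage lengths $\tau_0,\tau_1,\dots$
>
> For $j=0,\dots,\log_2(N/n_0)$, set $n=2^jn_0$ and repeat $\tau_j$ times:
> 1. The server broadcasts $B$, and every client draws a fresh batch.
> 2. Client $i$ draws a private, uniformly random orthogonal matrix $O_i$ (*blinded version*) or sets $O_i=I$ (*plain version*).
> 3. It runs the job $(X_iO_i^\top,y_i,O_iB)$, obtains $G_i'$, and sends $O_i^\top G_i'$.
> 4. The server applies (1) to the first $n$ replies and orthonormalizes.

**Proposition 3.1.** *In the blinded version client $i$ sends exactly $G_i$, and every clock acting on the rotated jobs is coordinate-free with respect to the original batches.*

*Proof.* Since $(X_iO_i^\top)(O_iB)=X_iB$, the head and residual are unchanged, and $G_i'=O_iG_i$. Two jobs with the same Gram data differ by an orthogonal matrix, which is absorbed by the uniform $O_i$. Hence the joint law of the rotated jobs, and therefore of the times, depends only on the Gram data. ∎

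**Remark 3.2.** We count the rotations as fixed-time operations, included in $\mathcal C$. Blinding protects against delays that arise while a job runs. It does not protect against delays in collecting the raw batch. Calling a clock exponential always refers to the jobs actually run.

## 4 Data-Dependent Clocks in the Linear Representation Case

### 4.1 Theoretical Results

Let $N\ge3$, and put
$$L=\ln N,\qquad \bar d=d+L(k+L),\qquad \delta=\operatorname{dist}(B,B^*),\qquad \delta^+=\operatorname{dist}(B^+,B^*).$$
"With high probability" (w.h.p.) means with probability $1-O(N^{-10})$ given the past. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Assumption 4.1** (Gaussian design). The entries of all $X_i$ and $z_i$ are independent standard Gaussians, drawn afresh in each round.

**Assumption 4.2** (Cohort diversity). Every cohort $S$ of size at least $n_0$ that the clock can produce satisfies
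$$\bar\sigma_{\min}^2I\preceq\frac1{|S|}\sum_{i\in S}w_i^*w_i^{*\top}\preceq\bar\sigma_{\max}^2I,\qquad \bar\sigma_{\min}>0.$$

**Assumption 4.3** (Normalization). $\|w_i^*\|^2=k$ for all $i$.

In [1], Assumption 4.2 is imposed on every subset of size at least $n_0$. It restricts which clients may win and says nothing about their batches. Write $\kappa=\bar\sigma_{\max}/\bar\sigma_{\min}$. Taking traces gives $\bar\sigma_{\min}\le1\le\bar\sigma_{\max}$.

**Contraction Inequality.** Under a coordinate-free clock, the only additive error is statistical.

**Theorem 4.4.** *There are absolute constants $C_0,C_1$ with the following property. Let Assumptions 4.1–4.3 hold, let $\eta\le1/(2\bar\sigma_{\max}^2)$, and suppose*
$$d\ge k+C_0L,\qquad m\ge C_0\kappa^4(k+\sigma^2)\max\{k+L,\ \bar d/n_0\}. \tag{2}$$
*Then for every coordinate-free clock, every $n\ge n_0$ and every $B$ with $\delta\le1/2$, w.h.p.*
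$$\delta^+\le\Big(1-\frac{\eta\bar\sigma_{\min}^2}4\Big)\delta+C_1\eta\,\sigma\,\bar\sigma_{\max}\sqrt{\frac{\bar d}{mn}}. \tag{3}$$

For comparison, [1] requires $m\gtrsim\kappa^4k^3(1+\sigma^2)\max\{L,d/n_0\}$ for clocks that ignore the batches. Also, a union bound over cohorts cannot prove (3). It would replace $\bar d$ by $d+n\ln(eN/n)$ and leave an error of order $\sigma/\sqrt m$, however large $n$ is.

**Logarithmic Speedup.** Iterating (3) bounds the running time.

**Theorem 4.5.** *Let Assumptions 4.1–4.3 and (2) hold. Set*
$$\varepsilon=8C_1\sigma\kappa^2\sqrt{\frac{\bar d}{mN}},\qquad \eta=\frac1{2\bar\sigma_{\max}^2},\qquad \tau_0=\lceil8\kappa^2\ln(1/\varepsilon)\rceil,\qquad \tau_j=\lceil8\kappa^2\rceil\quad(j\ge1).$$
*Run the plain algorithm under any coordinate-free clock, or the blinded algorithm under any clock. It ends after $R=O(\kappa^2\ln(N/\varepsilon))$ rounds, and its error is at most $\varepsilon$ with probability $1-O(RN^{-10})$. If the clock is exponential, the expected wall clock time is*
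$$O\big(\kappa^2(1+\mathcal C)\ln(N/\varepsilon)\big).$$

For bounded $\kappa$ and $\mathcal C$ and polynomially small $\varepsilon$, this is $O(\log N)$. Full participation takes order $\log^2N$ already on the instance of Theorem 4.7.

Both logarithms in (2) are needed.

**Proposition 4.6.** *Let Assumption 4.1 hold with $k=1$ and all heads equal to $1$. Let $\sigma\ge1$, $\eta\le1/2$, $m,d\ge2$ and $n\ge CL^2$.*

*(a) If $\ln(N/n)\ge9m/\sigma^2+\ln(C\sigma)$, some coordinate-free clock makes the truth repelling. Whenever $C\sigma\sqrt{L/(mn)}\le\delta\le1/2$, w.h.p. $(\delta^+)^2\ge(1+\eta/10)\delta^2$.*

*(b) If $\ln(N/n)\ge Cd$ and $m\ge C\sigma^2(d+L)$, the clock under which smaller $\|G_i\|$ finish first violates (3). At $\delta=\sigma\sqrt{d/m}$, w.h.p. $\delta^+\ge(1-\eta/20)\delta$.*

Thus, for $n\le\sqrt N$ and $1\le\sigma\le N^{o(1)}$, the requirements $m\gtrsim\sigma^2\log N$ and $d\gtrsim\log N$ have the right order.

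**General Clocks.** Let $u_1,u_2$ be the first two coordinate vectors, and consider the instance
$$k=1,\qquad w_i^*=1,\qquad B^*=u_1,\qquad B_0=\tfrac{\sqrt3}2u_1+\tfrac12u_2 .$$
The *sorting clock* draws $N$ independent exponential times and gives shorter times to jobs whose output has a larger second coordinate. These coordinates are i.i.d. with a continuous law, so their ranks form a uniform permutation. The sorting clock is therefore exponential, with or without blinding.

A *participation rule* chooses $n_t\in[n_0,N]$ in round $t\ge0$ and applies (1) to unblinded jobs. It may use any information from the current and earlier rounds. Its *time* is the wall clock time at which the error first drops to $\varepsilon$.

**Theorem 4.7.** *Consider this instance under Assumption 4.1. Fix $\sigma,\mathcal C>0$ and $\eta\in(0,1)$. Let $N\to\infty$ with*
$$d,m=N^{o(1)},\qquad m/L\to\infty,\qquad mn_0/\bar d\to\infty .$$
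*Let $\varepsilon=K\sqrt{\bar d/(mN)}$, where $K=K(\sigma,\eta)$ is a sufficiently large constant, and put*
$$T_*=\frac{\ln^2N}{2\ln\frac1{1-\eta}} .$$
*Each of the following holds with probability $1-o(1)$.*

*(a) Under any exponential clock, full participation takes time $(1+o(1))T_*$.*

*(b) Under any exponential clock, the rule $n_t=N-\lfloor N(1-\eta)^t/2\rfloor$ takes time at most $(\frac14+o(1))T_*$.*

*(c) Under the sorting clock, any given rule takes time at least $(\frac14-o(1))T_*$. A rule that never uses $N/2<n_t<N$ takes time at least $(1-o(1))T_*$. This includes doubling with arbitrary stage lengths.*

For example, take $\eta=1/2$, $d=m=\lceil L^2\rceil$ and $n_0\asymp L$. Under the same sorting clock, the plain algorithm needs time $\Omega(\log^2N)$ and the blinded one needs $O(\log N)$.

No other way of aggregating the unblinded winners removes the bias.

**Proposition 4.8.** *Let Assumption 4.1 hold with $k=1$ and all heads equal to $1$. Let $\theta,\theta'$ be unit vectors with $\theta^\top\theta'\ge0$ and $\operatorname{dist}(\theta,\theta')=3\varepsilon>0$, and let $0<t\le\ln\frac{\sigma}{2\varepsilon\sqrt m}$. There are two exponential clocks, one for $B^*=\theta$ and one for $B^*=\theta'$, with the following property. No procedure that abandons every unblinded job after time at most $t$ has error at most $\varepsilon$ with probability above $1/2$ in both cases. This holds for any finite number of jobs, even if finished jobs reveal their raw batches.*

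At the accuracy of Theorem 4.7, the server must therefore be prepared to wait $(\frac12-o(1))\ln N$ for a job. Under a coordinate-free clock it can instead stop Algorithm 1 at $n=N/2$ and lose only a factor $\sqrt2$ in the error bound.

**Remark 4.9** (Scope). We assume Gaussian features, whereas [1] allows sub-Gaussian ones, and our proof uses their rotation invariance. The constant $4$ concerns update (1) with a fixed step size. For arbitrary estimators we prove only Proposition 4.8.

## Appendix A: The Contraction Inequality

Besides Chernoff bounds, we use the following standard facts [17].

- **(F1)** A standard Gaussian $g\in\mathbb R^j$ satisfies $|\|g\|-\sqrt j|\le t$ except with probability $2e^{-ct^2}$. A standard Gaussian $m\times k$ matrix has least singular value at least $\sqrt m-\sqrt k-t$, with the same exceptional probability.
- **(F2)** An average of $j$ independent centered variables with sub-exponential norm at most $V$ has $p$-th moment norm at most $CV\sqrt{p/j}$ for $1\le p\le j$.
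- **(F3)** Let $Y$ be a random $j\times k$ matrix such that $\varphi^\top Y\psi$ is centered and sub-Gaussian with variance proxy $V$ for all unit vectors $\varphi,\psi$. Then w.h.p. $\|Y\|\le C\sqrt{V(j+k+L)}$.

Fix one round and condition on the past. Let $D=d-k$, and let $B_\perp\in\mathbb R^{d\times D}$ complete $B$ to an orthogonal matrix. Put
$$A=B^\top B^*,\qquad \Delta=B_\perp^\top B^*,\qquad a_i=Aw_i^*,\qquad b_i=\Delta w_i^*,\qquad s_i^2=\sigma^2+\|b_i\|^2 .$$
Then $\|\Delta\|=\delta$, $\sigma_{\min}(A)^2=1-\delta^2$, and $s_i^2\le s^2:=\sigma^2+k\delta^2$. Split the batch as
$$Z_i=X_iB,\qquad U_i=X_iB_\perp,\qquad e_i=y_i-Z_ia_i=U_ib_i+\sigma z_i .$$
The matrix $Z_i$ is independent of $(U_i,e_i)$, and $\mathcal I_i$ carries the same information as $(Z_i,U_iU_i^\top,e_i)$. The residual $r_i$ is the projection of $e_i$ orthogonal to the columns of $Z_i$. Hence $Z_i^\top r_i=0$, and (1) becomes
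$$\bar B=B+\eta B_\perp\Gamma_S,\qquad \Gamma_S=\frac1n\sum_{i\in S}v_i\hat w_i^\top,\qquad v_i=\frac1mU_i^\top r_i. \tag{4}$$
Let $\mathcal F_0$ be generated by all the pairs $(Z_i,y_i)$, and let $\gamma_i^0=\|r_i\|^2/(ms_i^2)$.

**Lemma A.1.** *Given $\mathcal F_0$, the $v_i$ are independent, with*
$$v_i\sim\mathcal N\Big(\gamma_i^0b_i,\ \frac{\gamma_i^0}m\big(s_i^2I-b_ib_i^\top\big)\Big). \tag{5}$$
*If $m\ge C(k+L)$, then w.h.p., for all $i$,*
$$|\gamma_i^0-1|\le C\sqrt{\frac{k+L}m},\qquad \|\hat w_i-a_i\|\le h:=Cs\sqrt{\frac{k+L}m}. \tag{6}$$

*Proof.* Given $(Z_i,e_i)$, the matrix $U_i$ has mean $e_ib_i^\top/s_i^2$ and independent Gaussian rows with covariance $I-b_ib_i^\top/s_i^2$. Since $r_i^\top e_i=\|r_i\|^2$, this gives (5).

The vector $e_i/s_i$ is standard Gaussian and independent of $Z_i$. Thus $m\gamma_i^0\sim\chi^2_{m-k}$ and $\|Z_i(\hat w_i-a_i)\|^2/s_i^2\sim\chi^2_k$. Apply (F1) with $t=C\sqrt L$ and a union bound. ∎

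The clock also sees $U_iU_i^\top$, and given this matrix $U_i$ is no longer Gaussian. Its conditional mean still satisfies an exact identity. We drop the client index. Let $\beta=\|b\|$ and $\hat b=b/\beta$, taking a fixed unit vector for $\hat b$ if $b=0$. Write $\xi,x_2,\dots,x_D\in\mathbb R^m$ for the columns of $U$ in an orthonormal basis of $\mathbb R^D$ that starts with $\hat b$. Then $e=\beta\xi+\sigma z$. For $D\ge2$ put
$$H=\frac1{D-1}\sum_{j=2}^Dx_jx_j^\top .$$

**Lemma A.2.**
$$\mathbb E[U\mid\mathcal I]=\frac1{\sigma^2+\beta^2}\Big(e+\sigma\,\mathbb E\big[(H-I)z\mid\mathcal I\big]\Big)b^\top .$$

*Proof.* Replacing $x_j$ by $-x_j$ preserves both the joint law and $\mathcal I$. So $\mathbb E[x_j\mid\mathcal I]=0$ for $j\ge2$, and $\mathbb E[U\mid\mathcal I]=\mathbb E[\xi\mid\mathcal I]\,\hat b^\top$.

Condition on $Z$. The density of $(U,e)$ is
$$p(U,e)\propto\exp\Big(-\frac{\|U\|_F^2}2-\frac{\|e-\beta\xi\|^2}{2\sigma^2}\Big).$$
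Fix $j\ge2$. Let $\Phi_t$ replace $(\xi,x_j)$ by $(\xi\cos t+x_j\sin t,\ x_j\cos t-\xi\sin t)$, leaving $e$ and the other columns fixed. This map preserves Lebesgue measure, $\|U\|_F$ and $\mathcal I$. So for every bounded measurable $f$, the integral
$$\int f(\mathcal I)\,(x_j\cos t-\xi\sin t)\,(p\circ\Phi_t)$$
does not depend on $t$.

We may differentiate under the integral, because $p\circ\Phi_t$ has Gaussian decay uniformly in $t$. At $t=0$ the derivative of $\ln(p\circ\Phi_t)$ is $(\beta/\sigma)x_j^\top z$. Therefore
$$\mathbb E\Big[f(\mathcal I)\Big(-\xi+\frac\beta\sigma x_jx_j^\top z\Big)\Big]=0 .$$
Averaging over $j$ gives $\sigma\,\mathbb E[\xi\mid\mathcal I]=\beta\,\mathbb E[Hz\mid\mathcal I]$. It follows that
$$(\beta^2+\sigma^2)\,\mathbb E[\xi\mid\mathcal I]=\beta\,\mathbb E[\beta\xi+\sigma Hz\mid\mathcal I]=\beta\big(e+\sigma\,\mathbb E[(H-I)z\mid\mathcal I]\big).\qquad∎$$

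The correction term is multiplied by $b$, so it vanishes together with the error. This is why no floor appears. For the rest of this appendix we assume the hypotheses of Theorem 4.4, with $C_0$ large.

**Lemma A.3.** *We have $\mathbb E[v_i\mid\mathcal I_i]=\gamma_ib_i$ for scalars $\gamma_i$, and w.h.p. $\frac34\le\gamma_i\le\frac54$ for all $i$.*

*Proof.* By Lemma A.2, the identity holds with
$$\gamma_i=\gamma_i^0+\frac{\sigma}{ms_i^2}\,\mathbb E[J_i\mid\mathcal I_i],\qquad J_i=r_i^\top(H_i-I)z_i .$$
The columns $x_2,\dots,x_D$ are independent of $(r_i,z_i)$. Given that pair, $J_i$ is an average of $D-1$ independent centered variables with sub-exponential norm at most $C\|e_i\|\|z_i\|$.

Take $p=11L\le\min\{D-1,m\}$. By (F2), (F1) and Cauchy–Schwarz,
$$(\mathbb E|J_i|^p)^{1/p}\le Cs_im\sqrt{L/D}.$$
By Jensen's inequality, $\mathbb E[J_i\mid\mathcal I_i]$ obeys the same moment bound. Since $\sigma\le s_i$, Markov's inequality gives $|\gamma_i-\gamma_i^0|\le C\sqrt{L/D}$ except with probability $e^{-p}=N^{-11}$. Now use a union bound, (6) and (2). ∎

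Let $\mathcal F$ be generated by all the Gram data and all the running times. The cohort $S$ and the heads $\hat w_i$ are $\mathcal F$-measurable. Since the clock is coordinate-free, the batches are independent given $\mathcal F$, and batch $i$ has its conditional law given $\mathcal I_i$.

**Lemma A.4.** *W.h.p.,*
$$\Big\|\frac1n\sum_{i\in S}(v_i-\gamma_ib_i)\hat w_i^\top\Big\|\le Cs\,\bar\sigma_{\max}\sqrt{\frac{\bar d}{mn}} .$$

*Proof.* Work on the $\mathcal F$-measurable event (6). There $\gamma_i^0\le2$ and $h\le1$, so
$$\frac1n\sum_{i\in S}\hat w_i\hat w_i^\top\preceq4\bar\sigma_{\max}^2I. \tag{7}$$
Let $v_i'$ be the component of $v_i$ orthogonal to $\hat b_i$. By (5), $\hat b_i^\top v_i=\gamma_i^0\beta_i+\sigma\sqrt{\gamma_i^0/m}\,\zeta_i$ with $\zeta_i$ standard Gaussian. Hence
$$v_i-\gamma_ib_i=v_i'+\sigma\sqrt{\gamma_i^0/m}\,\big(\zeta_i-\mathbb E[\zeta_i\mid\mathcal I_i]\big)\hat b_i .$$

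*First term.* By (5) and (F1), w.h.p. $\|v_i'\|^2\le Cs^2D/m$ for all $i$. Condition on $\mathcal F$ and on all the $\xi_i$. This fixes
$$\|v_i'\|^2=r_i^\top(U_iU_i^\top-\xi_i\xi_i^\top)r_i/m^2 .$$
Multiplying $[x_2\ \cdots\ x_D]$ on the right by an orthogonal matrix preserves the law of the batch and the pair $(\mathcal I_i,\xi_i)$. So the $v_i'$ are conditionally independent and uniform on spheres in $\hat b_i^\perp$. Each is therefore centered and sub-Gaussian with variance proxy $C\|v_i'\|^2/(D-1)\le Cs^2/m$. By (7) and (F3), this term contributes at most $Cs\bar\sigma_{\max}\sqrt{(d+L)/(mn)}$.

*Second term.* Since $\mathbb Ee^{\zeta_i^2/4}=\sqrt2$, Markov's inequality shows that w.h.p. $\mathbb E[e^{\zeta_i^2/4}\mid\mathcal I_i]\le N^{12}$ for all $i$. Jensen's inequality then gives $\mathbb E[e^{\zeta_i^2/(48L)}\mid\mathcal I_i]\le e$. So given $\mathcal F$, the centered $\zeta_i$ are independent and sub-Gaussian with variance proxy $CL$. All the $\hat b_i$ lie in one subspace of dimension at most $k+1$. By (7) and (F3) in that subspace, this term contributes at most $C\sigma\bar\sigma_{\max}\sqrt{L(k+L)/(mn)}$. ∎

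**Proof of Theorem 4.4.** Work on the events of Lemmas A.1, A.3 and A.4. Write $\Gamma_S=\Delta MA^\top+Q_1+Q_2$, where
$$M=\frac1n\sum_{i\in S}\gamma_iw_i^*w_i^{*\top},\qquad Q_1=\frac{\Delta}n\sum_{i\in S}\gamma_iw_i^*(\hat w_i-a_i)^\top,$$
and $Q_2$ is the matrix in Lemma A.4. Cauchy–Schwarz gives $\|Q_1\|\le\frac54\delta\bar\sigma_{\max}h$. Using (2), $s\le\sigma+\sqrt k\,\delta$ and $\bar\sigma_{\max}/\kappa^2\le\bar\sigma_{\min}^2$, we obtain
$$\|Q_1\|+\|Q_2\|\le\frac{\bar\sigma_{\min}^2}4\,\delta+C_1\sigma\bar\sigma_{\max}\sqrt{\frac{\bar d}{mn}},$$
where $C_1$ does not grow with $C_0$.

Since $B_\perp\Delta=B^*-BA$, equation (4) gives
$$P_*\bar B=P_*B\,(I-\eta AMA^\top)+\eta P_*B_\perp(Q_1+Q_2).$$
The eigenvalues of the symmetric matrix $AMA^\top$ lie in $[\frac9{16}\bar\sigma_{\min}^2,\frac54\bar\sigma_{\max}^2]$. Thus $\|I-\eta AMA^\top\|\le1-\frac9{16}\eta\bar\sigma_{\min}^2$.

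Finally, $\bar B^\top\bar B=I+\eta^2\Gamma_S^\top\Gamma_S\succeq I$, so $\delta^+\le\|P_*\bar B\|$. As $\frac9{16}-\frac14\ge\frac14$, this proves (3). ∎

## Appendix B: Wall Clock Time

**Proof of Theorem 4.5.** By Proposition 3.1, Theorem 4.4 applies in both cases. Let $\varepsilon_n=4C_1\sigma\kappa^2\sqrt{\bar d/(mn)}$, so that $\varepsilon=2\varepsilon_N$. For $C_0$ large, (2) gives $\varepsilon_{n_0}\le1/4$. Inequality (3) implies
$$\delta^+-\varepsilon_n\le\Big(1-\frac1{8\kappa^2}\Big)(\delta-\varepsilon_n).$$
In particular, the condition $\delta\le1/2$ is preserved.

The first stage ends with $\delta\le\varepsilon_{n_0}+\varepsilon/2\le2\varepsilon_{n_0}$. A later stage starts with $\delta\le2\sqrt2\,\varepsilon_n$. It ends with $\delta\le2\varepsilon_n$, because $2\sqrt2-1<e$. A union bound over rounds gives the accuracy claim.

For an exponential clock, $\mathbb E\mathcal T_{(n)}=\sum_{j=N-n+1}^N1/j$. This is at most $1$ for $n\le N/2$ and at most $1+L$ for $n=N$. So the expected time is at most $R(1+\mathcal C)+\lceil8\kappa^2\rceil L$. ∎

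We now turn to Theorem 4.7. In the rest of this appendix, constants may depend on $\sigma$ and $\eta$, and all $o(1)$ terms are deterministic and uniform over rounds. Here every client has the same $a_i=a$ and $b_i=b$, with $\|b\|=\delta$ and $a^2=1-\delta^2$. Write $q=1-n/N$ for the fraction of clients left out. Decompose
$$\Gamma_S=\gamma_Sb+\frac{Y_S}{|S|},\qquad \gamma_S=\frac1{|S|}\sum_{i\in S}\gamma_i^0\hat w_i,\qquad Y_S=\sum_{i\in S}(v_i-\gamma_i^0b)\hat w_i. \tag{8}$$

**Lemma B.1.** *If $\delta\le1/2$, then w.h.p., simultaneously for all $n\ge1$ and all $S$ of size $n$,*
$$\gamma_S=a+o(1),\qquad \frac{\|Y_S\|}n\le E(n):=C\sqrt{\frac{\bar d}{mn}}+Cq\sqrt{\frac Lm}.$$

*Proof.* The first claim follows from (6). On that event, given $\mathcal F_0$, each $Y_V$ with $V\subseteq[N]$ is a centered Gaussian vector with covariance at most $(C|V|/m)I$.

There are at most $N^j$ sets of size $j$. So by (F1), w.h.p.
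$$\|Y_V\|\le C\,\frac{\sqrt{|V|d}+|V|\sqrt L}{\sqrt m}\quad\text{for all }V,\qquad \|Y_{[N]}\|\le C\sqrt{\frac{N(d+L)}m}.$$
For $n\le N/2$, take $V=S$ and use $q\ge1/2$. For $n>N/2$, use $Y_S=Y_{[N]}-Y_{[N]\setminus S}$. ∎

**Lemma B.2.** *Let $g_i=u_2^\top G_i$, and let $\bar g$ be their mean over all $N$ clients. If $\delta\le1/2$, then w.h.p., for all $n$, the mean of the $n$ largest $g_i$ is at least $\bar g+cq/\sqrt m$.*

*Proof.* We have $|u_2^\top B|\le\delta$, so $\|B_\perp^\top u_2\|^2\ge3/4$. By (5), on the event (6) the $g_i$ are independent Gaussians given $\mathcal F_0$, with variances at least $c/m$.

Form $\lfloor N/2\rfloor$ disjoint pairs of clients. After decreasing $c$, the two values in each pair differ by at least $c/\sqrt m$ with probability at least $1/2$, independently across pairs. Hence w.h.p.
$$W:=\tfrac12\sum_i|g_i-\bar g|\ge cN/\sqrt m .$$

Let $F(n)$ be the sum of the $n$ largest values of $g_i-\bar g$. This function is concave, vanishes at $0$ and $N$, and has maximum $W$. Therefore $F(n)\ge W\min\{n,N-n\}/N\ge Wnq/N$. Divide by $n$. ∎

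**Lemma B.3.** *Let $\Lambda_n=\ln\frac N{N-n+1}$. For an exponential clock, large $N$ and each fixed $n$,*
$$\mathbb P(\mathcal T_{(n)}<\Lambda_n-2\ln L)\le e^{-L^2/8},\qquad \mathbb P(\mathcal T_{(n)}>\Lambda_n+2\ln L)\le L^{-2}.$$

*Proof.* For $x\ge0$, the number of times exceeding $x$ is binomial with mean $Ne^{-x}$. It is at most $N-n$ exactly when $\mathcal T_{(n)}\le x$. At $x=\Lambda_n\mp2\ln L$ the mean is $(N-n+1)L^{\pm2}$. Apply Chernoff's bound for the first claim, which is trivial if $x<0$, and Markov's inequality for the second. ∎

**Proof of Theorem 4.7.** Put $\ell=\ln\frac1{1-\eta}$ and $R_*=L/(2\ell)$, so that $T_*=R_*L$. Note that $\varepsilon=N^{-1/2+o(1)}$. A run longer than $N$ rounds costs at least $\mathcal CN\gg T_*$, so we consider only the first $N$ rounds.

With probability $1-o(1)$, Lemmas B.1 and B.2 hold in each such round with $\delta_t\le1/2$, and $\mathcal T_{(n)}\ge\Lambda_n-2\ln L$ holds in every round for every $n$. Since these events cover all $n$, they cover adaptive choices of $n_t$. For the predetermined rules in (a) and (b), we may also assume $\mathcal T_{(n_t)}\le\Lambda_{n_t}+2\ln L$ for all $t\le2R_*$.

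*Step 1: the local rate.* By (4) and (8),
$$P_*\bar B=(1-\eta a\gamma_S)P_*B+\eta P_*B_\perp Y_S/n,\qquad \|\bar B\|^2=1+\eta^2\|\Gamma_S\|^2 .$$
Here $a\gamma_S=1-\delta^2+o(1)$, and $E(n)=o(1)$ for $n\ge n_0$. Thus $\delta_{t+1}\le(1-\eta/2)\delta_t+o(1)$ whenever $\delta_t\le1/2$. By induction, $\delta_t\le1/2$ and $1\le\|\bar B\|\le\sqrt2$ in all rounds.

For $t\ge t_0:=\lceil\sqrt L\rceil$ we get $\delta_t=o(1)$ and $\|\bar B\|=1+o(1)$. So for some $\rho_+=1-\eta+o(1)$ with $\rho_+\ge1-\eta$,
$$\delta_{t+1}\le\rho_+\delta_t+E(n_t)\qquad(t\ge t_0). \tag{9}$$

*Step 2: upper bounds.* The rules in (a) and (b) both have $q_t\le(1-\eta)^t/2$. Hence $E(n_t)\le\sqrt2E(N)+(1-\eta)^t$ for large $N$. Since $E(N)=C\varepsilon/K$, for large $K$ inequality (9) yields
$$\delta_t\le(t+1)\rho_+^{\,t-t_0}+\varepsilon/2 .$$
Both rules therefore finish within $(1+o(1))R_*$ rounds.

Under full participation each round lasts $(1+o(1))L$, which gives the upper bound in (a). Under rule (b), $\Lambda_{n_t}\le t\ell+\ln2$. Its total time is therefore at most $(1+o(1))\ell R_*^2/2=(\frac14+o(1))T_*$.

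*Step 3: the spurious coordinate.* Let $\omega_t=u_2^\top B_t$, so that $\omega_0=1/2$ and $\omega_t\le\delta_t$. Since $u_2^\top B_\perp b=-a\omega_t$, Lemma B.1 gives $\bar g\ge-a\gamma_{[N]}\omega_t-E(N)$. Under the sorting clock, Lemma B.2 now yields
$$\omega_{t+1}\ge\rho_t\omega_t+\frac{cq_t}{\sqrt m}-E(N),\qquad \rho_t:=\frac{1-\eta a\gamma_{[N]}}{\|\bar B\|}. \tag{10}$$
Under full participation, (10) holds with $q_t=0$ for every clock.

By Step 1, $(1-\eta)/2\le\rho_t\le1-\eta/2$ in all rounds, and $\rho_t\ge\rho_-=1-\eta-o(1)$ for $t\ge t_0$. So a product of $j$ consecutive factors $\rho_t$ is at least $N^{-o(1)}\rho_-^j$.

Suppose $\delta_R\le\varepsilon$, and unroll (10). The negative terms total at most $2E(N)/\eta$ in absolute value. Hence each positive term is at most $\varepsilon+2E(N)/\eta$. As $m=N^{o(1)}$, this gives
$$\rho_-^R\le N^{-1/2+o(1)},\qquad \rho_-^j\,q_{R-1-j}\le N^{-1/2+o(1)}\quad(0\le j<R). \tag{11}$$
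The first inequality shows $R\ge(1-o(1))R_*$, which completes (a).

*Step 4: the cost of the last rounds.* Fix $\alpha\in(0,1)$. For $0\le j\le\alpha R_*$, inequality (11) gives
$$q_{R-1-j}\le e^{j\ell}N^{-1/2+o(1)}=o(1).$$
So round $R-1-j$ lasts at least $L/2-j\ell-o(L)$. Summing over these $j$ gives a total of at least
$$\Big(\frac\alpha2-\frac{\alpha^2}4-o(1)\Big)T_* .$$
If the rule never uses $N/2<n<N$, all these rounds have $n=N$, and they cost at least $(\alpha-o(1))T_*$. Letting $\alpha\uparrow1$ proves (c). ∎

## Appendix C: Necessity of the Conditions

**Proof of Proposition 4.6.** (a) Replacing $B$ by $-B$ if needed, assume $a>0$. Call a client *misleading* if $\hat w_i\in[-2,-1]$ and $\gamma_i^0\in[\frac14,2]$. Let misleading clients finish first, in order of index. This clock is $\mathcal F_0$-measurable, hence coordinate-free.

We have $\hat w_i=a+sg/\|Z_i\|$, where $g\sim\mathcal N(0,1)$, $\|Z_i\|^2\sim\chi^2_m$ and $m\gamma_i^0\sim\chi_{m-1}^2$ are independent. With probability at least $c$, both chi-square variables lie in $[m/4,2m]$. Since $\sigma\le s\le2\sigma$, the condition on $\hat w_i$ then asks $g$ to lie in an interval of length at least $1/(4\sigma)$ on which $g^2\le18m/\sigma^2$.

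So each client is misleading with probability at least $(c/\sigma)e^{-9m/\sigma^2}\ge2n/N$. By Chernoff's bound, w.h.p. the whole cohort is misleading.

In (8) we then have $\gamma_S\in[-4,-\frac14]$. By (5), given $\mathcal F_0$, the variable $b^\top Y_S/n$ is centered Gaussian with variance at most $8\sigma^2\delta^2/(mn)$. Thus w.h.p. $-5\delta^2\le b^\top\Gamma_S\le-\delta^2/8$. Since $a\ge\sqrt3/2$ and $\|\bar B\|\ge1$,
$$0<B^{*\top}B^+=\frac{a+\eta\,b^\top\Gamma_S}{\|\bar B\|}\le a-\frac{\eta\delta^2}8 .$$
Therefore $(\delta^+)^2\ge\delta^2+a\eta\delta^2/8\ge(1+\eta/10)\delta^2$.

(b) With probability at least $1/2$, a client has $|\hat w_i|\le2$ and $\gamma_i^0\in[\frac12,2]$. In that case the Gaussian law (5) has mean of norm at most $2\delta$ and covariance eigenvalues in $[\sigma^2/(2m),4\sigma^2/m]$.

On the ball $\|v\|\le\delta/40$, its density is at least $(8\pi\sigma^2/m)^{-D/2}e^{-9d}$. This ball contains a cube of side $\sigma/(20\sqrt m)$. Hence, for an absolute constant $C'$,
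$$\mathbb P(\|G_i\|\le\delta/20)\ge e^{-C'd}\ge2n/N .$$
By Chernoff's bound, w.h.p. every winner has $\|G_i\|\le\delta/20$. Then $\operatorname{dist}(B^+,B)\le\eta\delta/20$, and the triangle inequality gives $\delta^+\ge(1-\eta/20)\delta$.

The last term of (3) equals $C_1\eta\delta\sqrt{\bar d/(dn)}$, which is below $\eta\delta/5$ for $n\ge CL^2$. So (3) fails. ∎

**Proof of Proposition 4.8.** Let $f,f'$ be the densities of a batch under $\theta,\theta'$, and let $\Omega=\int\min\{f,f'\}$. Conditioning on $X$ and using $\|\theta-\theta'\|\le3\sqrt2\,\varepsilon$, their total variation distance satisfies
$$1-\Omega\le\frac{\mathbb E\|X(\theta-\theta')\|}{\sigma\sqrt{2\pi}}\le\frac{2\varepsilon\sqrt m}\sigma\le e^{-t}.$$
So $p:=1-e^{-t}\le\Omega$.

Under $\theta$, declare each job *fast*, independently, with probability $(p/\Omega)\min\{f,f'\}/f$ evaluated at its batch. Under $\theta'$, divide by $f'$ instead. Give each fast job an independent exponential time conditioned to be at most $t$, and give every other job one conditioned to exceed $t$. A job is fast with probability $p$, so both clocks are exponential.

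Under either hypothesis, the batch of a fast job has density $\min\{f,f'\}/\Omega$ and is independent of its running time. No other job finishes. Everything the procedure observes therefore has the same law in both cases. Its output cannot be within $\varepsilon$ of both $\theta$ and $\theta'$, so one of the two success probabilities is at most $1/2$. ∎
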